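# SHARP EIGENVALUE BOUNDS FOR THE BFGS METHOD ON UNIFORMLY CONVEX FUNCTIONS AND THE LOSS OF SUFFICIENT DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the BFGS method be applied to a uniformly convex function with Lipschitz gradient, using any positive steplengths that do not increase the function. We prove that after $k\ge1$ updates the eigenvalues of the Hessian approximation lie between $1/(Ck)$ and $Ck$, with $C$ independent of the dimension. The classical lower bound is exponentially small. In dimension five and higher, both orders are attained infinitely often along a run in which every unit step is exact, and the sufficient descent condition fails along this run. The bounds extend to the Broyden parameters $0\le\phi<4\kappa/(\kappa+1)^2$, where $\kappa$ is the condition number of the function. If $0<\phi\le1$ and $\phi\kappa$ exceeds a constant depending on the line search, then the largest eigenvalue can grow exponentially under the strong Wolfe conditions.

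**Key words:** *unconstrained optimization, BFGS update, Broyden class, eigenvalue, condition number, sufficient descent condition*

**Mathematics Subject Classification:** *90C53, 65K05, 15A18*

## 1 Introduction

Quasi-Newton methods are among the most widely used algorithms for minimizing a smooth function $f:\mathbb R^n\to\mathbb R$. From a point $x_0$ and a positive definite matrix $B_0$, they generate

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad d_k=-H_kg_k,\qquad k=0,1,\dots,\tag{1.1}$$

where $g_k=\nabla f(x_k)$ and $H_k=B_k^{-1}$. Put $y_k=g_{k+1}-g_k$ and $V_k=I-y_ks_k^T/s_k^Ty_k$. The restricted Broyden class consists of the updates

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}+\phi\,\frac{(V_kB_ks_k)(V_kB_ks_k)^T}{s_k^TB_ks_k},\qquad 0\le\phi\le1.\tag{1.2}$$

The choices $\phi=0$ and $\phi=1$ give the BFGS and DFP methods. A step is called *exact* if $g_{k+1}^Td_k=0$. The strong Wolfe conditions are

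$$f(x_{k+1})-f(x_k)\le\delta\,g_k^Ts_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\tag{1.3}$$

where $0<\delta<1/2$ and $\delta<\sigma<1$ throughout.

We use the Euclidean and spectral norms, and measure the quality of a search direction by

$$p_k=\frac{\|g_k\|^2}{-g_k^Td_k}\le\|B_k\|,\qquad q_k=\frac{\|d_k\|^2}{-g_k^Td_k}\le\|H_k\|.\tag{1.4}$$

The angle $\theta_k$ between $d_k$ and $-g_k$ satisfies $1/\cos\theta_k=\sqrt{p_kq_k}$. The sufficient descent condition,

$$g_k^Td_k\le-c\|g_k\|^2\quad\text{for all }k\ge0\text{ and some }c>0,\tag{1.5}$$

says that $\{p_k\}$ is bounded.

In the scaled memoryless BFGS directions of Andrei [1], the matrix is reset to a multiple of the identity before it is updated. By comparing the traces of the updated matrix and its inverse, Babaie-Kafaki [2] obtained an eigenvalue bound that does not depend on the dimension. It gives (1.5) for uniformly convex functions with Lipschitz gradient. We ask what remains of this theorem when the matrix is never reset.

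For the BFGS method on these functions, Powell [13] showed that $\|B_k\|$ and $\sum_{j\le k}p_j$ are $O(k)$. The smallest eigenvalue is traditionally controlled through the determinant. The estimate $\operatorname{tr}B_k-\ln\det B_k=O(k)$ of Byrd and Nocedal [3] gives $\|H_k\|\le e^{O(k)}$, and their argument also gives $\sum_{j\le k}\ln(1/\cos\theta_j)=O(k)$. Recent complexity results [6, 8] continue this line of analysis. For $0<\phi<1$ and Wolfe steps, Byrd, Nocedal and Yuan [4] work with an exponential bound on $\operatorname{tr}B_k$.

More is known under additional hypotheses. With exact steps, a linear bound on $\|H_k\|$ can be deduced from the DFP trace recursion used by Powell [12] and Dixon's equivalence theorem [7]. If the Hessian is Lipschitz continuous at the minimizer, the BFGS matrices of a Wolfe run and their inverses are bounded [3]. In limited memory methods, bounded condition numbers can be enforced by safeguards; see, for example, [9]. To our knowledge, under the hypotheses of [2] it was not known whether the BFGS matrices stay bounded, or whether they can become exponentially ill-conditioned.

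Here we determine their worst-case growth on uniformly convex functions with Lipschitz gradient.

- In Section 2 we prove that $\|H_k\|=O(k)$ for every $\phi\in[0,1]$ and all positive steplengths that do not increase $f$. For the BFGS method, the condition number of $B_k$ is therefore $O(k^2)$. We also obtain $\sum_{j\le k}1/\cos\theta_j=O(k)$ for this method.
- In Section 3 we show that these orders are attained by the BFGS method for $n\ge5$, and that (1.5) can fail. It can fail even if $f$ is twice continuously differentiable, its Hessian is everywhere close to $I$, and every unit step is exact.
- In Section 4 we show that each $\phi\in(0,1]$ admits exponential growth under (1.3), on a function whose condition number is a large enough multiple of $1/\phi$.

## 2 On the Eigenvalues of the Quasi-Newton Matrices

The trace of $B_k$ increases by a bounded amount in each BFGS iteration, whereas the trace of $H_k$ can be multiplied by a constant factor. We show that this multiplication cannot accumulate. We first fix the hypotheses.

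**Definition 2.1.** For $0<\mu\le L$, the class $\mathcal F(\mu,L)$ consists of the differentiable functions on $\mathbb R^n$ such that, for all $x$ and $z$,

$$(\nabla f(x)-\nabla f(z))^T(x-z)\ge\mu\|x-z\|^2,\qquad\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|.$$

We write $\kappa=L/\mu$, $\ \Gamma=(\kappa+1)^2/(4\kappa)\ge1$ and $D=4L/\mu^2$.

**Assumption 2.2.** The method (1.1)–(1.2) is applied to $f\in\mathcal F(\mu,L)$. At every iteration considered, $g_k\ne0$, $\alpha_k>0$ and $f(x_{k+1})\le f(x_k)$.

By [11, Theorem 2.1.12], $(\mu+L)s_k^Ty_k\ge\mu L\|s_k\|^2+\|y_k\|^2$. Also, $V_k$ is a projector, so $\|V_k\|\le\|I-V_k\|=\|s_k\|\|y_k\|/s_k^Ty_k$. Together with Definition 2.1, these facts give

$$\|s_k\|^2\le s_k^Ty_k/\mu,\qquad\|y_k\|^2\le L\,s_k^Ty_k,\qquad\|V_k\|^2\le\Gamma.\tag{2.1}$$

In particular, all $B_k$ are positive definite. From $0\ge f(x_{k+1})-f(x_k)\ge g_k^Ts_k+\frac\mu2\|s_k\|^2$ and $s_k^Ty_k\le L\|s_k\|^2$ we obtain

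$$\frac{(s_k^Ty_k)\|s_k\|^2}{(g_k^Ts_k)^2}\le D.\tag{2.2}$$

For a positive definite matrix $X$ and a vector $u\neq0$, let $X/u=X-Xuu^TX/u^TXu$. This matrix satisfies

$$z^T(X/u)z=\min_{t\in\mathbb R}\,(z+tu)^TX(z+tu).\tag{2.3}$$

Hence $0\preceq X/u\preceq X$, and $X\preceq Y$ implies $X/u\preceq Y/u$, where $\preceq$ is the positive semidefinite order. Define

$$N_k=H_k/g_k,\qquad K_k=N_k+\frac{s_k^Ty_k}{(g_k^Ts_k)^2}\,s_ks_k^T,\qquad \widehat H_{k+1}=V_k^TH_kV_k+\frac{s_ks_k^T}{s_k^Ty_k}.$$

Note that $q_k=\operatorname{tr}(H_k-N_k)$. The matrix $K_k$ is positive definite, because $g_k$ spans the kernel of $N_k$ and $g_k^Ts_k\ne0$. The matrix $\widehat H_{k+1}$ is the inverse of the BFGS update of $B_k$. Since $\phi\ge0$, we have $H_{k+1}\preceq\widehat H_{k+1}$.

The following identity holds for any steplength. For exact steps it is closely related to the equivalence of the BFGS and DFP methods [7].

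**Lemma 2.3.** *Under Assumption 2.2, let $T_k=I-g_{k+1}s_k^T/s_k^Ty_k$. Then*

$$\widehat H_{k+1}=V_k^TN_kV_k+\frac{s_ks_k^T}{s_k^Ty_k}=T_k^TK_kT_k,\tag{2.4}$$

$$N_{k+1}\preceq\widehat H_{k+1}/g_{k+1}=K_k/g_{k+1}\preceq K_k.\tag{2.5}$$

*Proof.* We omit the index $k$ and write $+$ for $k+1$. Since $s=-\alpha Hg$, the matrix $H-N$ is a multiple of $ss^T$. As $V^Ts=0$, the first equality in (2.4) follows.

Next, $T=V-gs^T/s^Ty$ and $Ng=0$, so $T^TNT=V^TNV$. Moreover,

$$T^Ts=-\frac{g^Ts}{s^Ty}\,s,\qquad Tg_+=-\frac{g^Ts}{s^Ty}\,g_+.\tag{2.6}$$

The first of these relations gives the second equality in (2.4).

For every $z$, the vector $Tz-z$ is a multiple of $g_+$. By (2.6), $Tg_+$ is a nonzero multiple of $g_+$. Thus $T$ maps each line $z+\mathbb Rg_+$ onto itself, and (2.3) gives $(T^TKT)/g_+=K/g_+$. The inequalities in (2.5) follow from the properties stated after (2.3). □

**Theorem 2.4.** *Suppose that Assumption 2.2 holds. For every $\phi\in[0,1]$ and $k\ge0$,*

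$$\|H_k\|\le\Gamma(\|H_0\|+kD),\qquad\sum_{j=0}^kq_j\le\|H_0\|+k\,\Gamma(8\|H_0\|+3D).\tag{2.7}$$

*If in addition $\phi\Gamma\le1$, then*

$$\|B_k\|+(1-\phi\Gamma)\sum_{j=0}^{k-1}p_j\le\|B_0\|+k(2\|B_0\|+L).\tag{2.8}$$

*Proof.* Put $X_k=\sum_{j<k}(K_j-N_j)$ and $Z_k=\sum_{j<k}(K_j-N_{j+1})$. Both are positive semidefinite, the second by (2.5). By telescoping and (2.2),

$$N_k+Z_k=N_0+X_k\preceq H_0+X_k,\qquad\operatorname{tr}X_k\le kD.\tag{2.9}$$

So $\|N_k\|\le\|H_0\|+kD$. From (2.1) and (2.4) we have $\|H_{k+1}\|\le\Gamma\|N_k\|+1/\mu$, which proves the first bound in (2.7).

For the second bound, we again omit the index $k$ and set $w=Kg_+/\sqrt{g_+^TKg_+}$. By (2.4) and (2.6),

$$\operatorname{tr}(K-K/g_+)=\|w\|^2,\qquad\operatorname{tr}(\widehat H_+-\widehat H_+/g_+)=\|T^Tw\|^2.$$

The Cauchy–Schwarz inequality gives $(g^Tw)^2\le g^TKg=s^Ty$. Since $T^Tw=V^Tw-(g^Tw/s^Ty)s$, it follows from (2.1) that $\|T^Tw\|^2\le2\Gamma\|w\|^2+2/\mu$. Using $H_+\preceq\widehat H_+$ and (2.5), we get

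$$q_+\le\operatorname{tr}(\widehat H_+-\widehat H_+/g_+)+\operatorname{tr}(K/g_+-N_+)\le2\Gamma\operatorname{tr}(K-N_+)+\frac2\mu.\tag{2.10}$$

The matrix $K-N_+=(K-H)+(H-H_+)+(H_+-N_+)$ has rank at most $1+2+1$, so $Z_k$ has rank at most $4k$. Compressing (2.9) to the range of $Z_k$ and taking traces yields $\operatorname{tr}Z_k\le4k\|H_0\|+kD$. Summing (2.10), and using $q_0\le\|H_0\|$ and $2/\mu\le D$, completes the proof of (2.7).

Finally, since $B_ks_k=-\alpha_kg_k$, formulas (1.2) and (2.1) give

$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+L-(1-\phi\Gamma)p_k.$$

The matrix $B_k-B_0$ has at most $2k$ nonzero eigenvalues, and all its eigenvalues are at least $-\|B_0\|$. The largest is at least $\|B_k\|-\|B_0\|$. Hence $\operatorname{tr}(B_k-B_0)\ge\|B_k\|-(2k+1)\|B_0\|$, and (2.8) follows. □

Since $p_k\le\|B_k\|$ and $1/\cos\theta_k\le(p_k+q_k)/2$, we obtain the following consequence.

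**Corollary 2.5.** *Suppose that Assumption 2.2 holds and $0\le\phi<4\kappa/(\kappa+1)^2$, which includes the BFGS method. There is a constant $C$, depending only on $\mu$, $L$, $\phi$, $\|B_0\|$ and $\|H_0\|$, such that for all $k\ge1$,*

$$\frac1{Ck}I\preceq B_k\preceq Ck\,I,\qquad\sum_{j=0}^k\Big(p_j+q_j+\frac1{\cos\theta_j}\Big)\le Ck.$$

Inequality (2.8) is the trace argument of [4, 13], with the dimension removed by discarding trivial eigenvalues as in [2]. The new part is (2.7). For the BFGS method, it shows that the proportion of iterations with $\cos\theta_j\le t$ is $O(t)$, whereas [3] gives $O(1/\ln(1/t))$.

The analysis of [3] does not use the relation $s_k=-\alpha_kH_kg_k$, and no polynomial bound is possible without it when $n\ge2$ and $\kappa>1$. To see this, let $u$ be a unit eigenvector for the largest eigenvalue of $H_k$. A pair satisfying (2.1) with $\|V_k\|^2=\Gamma$ can be rotated so that $\|V_k^Tu\|^2=\Gamma$. Then $\|\widehat H_{k+1}\|\ge\Gamma\|H_k\|$, and this can be repeated at every update.

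## 3 On the Failure of the Sufficient Descent Condition for the BFGS Method

Adapting a function to a prescribed run is a familiar way of building counterexamples for quasi-Newton methods [5, 10, 14]. The requirement that all unit steps be exact comes from Dai's nonconvex example [5]. We nest short terminating runs inside one another at decreasing scales.

**Definition 3.1.** An *episode* is a finite run of (1.1)–(1.2) on a $C^\infty$ uniformly convex function, such that every step satisfies (1.3) and the last step ends at the minimizer. Its *final matrix* is the one produced by the update after the last step.

**Lemma 3.2.** *Let $n\geq2$ and $0<\eta<1$. Consider an infinite sequence of episodes with the same $\phi$, on functions $h_j$ with $\mu I\preceq\nabla^2h_j\preceq LI$. Suppose that the final matrix of each episode is the initial matrix of the next.*

*Then there are a function $f\in\mathcal F((1-\eta)\mu,(1+\eta)L)$, which is $C^\infty$ away from its minimizer $x^*$, and a run on $f$ that satisfies (1.3) and converges to $x^*$. This run has the same initial matrix and steplengths as the concatenated episodes. At each iteration, $p_k$, $q_k$, $\|B_k\|$ and $\|H_k\|$ are at least half of their values in the episodes. Moreover:*

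*(a) If all steps of the episodes are exact, and the first gradient of each episode is orthogonal to the last step of the preceding one, then all steps on $f$ are exact.*

*(b) If $\sup_x\|\nabla^2h_j(x)-I\|\to0$, then $f\in C^2$.*

*Proof.* Let an episode on $h$ start at $\xi$, let $t>0$, and let $P$ be nonsingular. By the affine invariance of (1.1)–(1.3), the function

$$\tilde h(x)=\text{const}+t^2h\big(\xi+t^{-1}P^T(x-z)\big)$$

carries an episode starting at $z$ with the same steplengths, in which $g,d,B$ are replaced by $tPg,\ tP^{-T}d,\ PBP^T$. We call it a *copy*. If $\|P-I\|\le\eta/4$, then the four quantities in the statement are reduced by a factor of at most two, and

$$(1-3\eta/4)\mu I\preceq\nabla^2\tilde h\preceq(1+3\eta/4)LI.\tag{3.1}$$

We construct copies on functions $\tilde h_j$, with parameters $t_j$ and $P_j$ satisfying $\|P_{j+1}-P_j\|\le2^{-j}\eta/4$. We also construct $C^\infty$ functions $f_j\in\mathcal F((1-\eta)\mu,(1+\eta)L)$. The first $j$ copies will form a run on $f_j$ that satisfies (1.3) and ends at the minimizer $z_j$ of $f_j$, and $f_j$ will equal $\tilde h_j$ near $z_j$. We begin with $f_1=\tilde h_1=h_1$, $t_1=1$ and $P_1=I$.

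*Matching the matrices.* Suppose that $f_j$ is given. Let $\bar B$ be the final matrix of the $j$th copy. Let $g$ be the first gradient of episode $j+1$, and put $\bar g=P_jg$. If the zero gradient at $z_j$ is replaced by $\tau\bar g$, with $\tau>0$ small, then the last update produces a matrix $\bar B_\tau$ that tends to $\bar B$ as $\tau\to0$.

Choose orthogonal matrices $O_\tau\to I$ taking the direction of $\bar B^{-1/2}\bar g$ to that of $\bar B_\tau^{-1/2}\bar g$. Set $W_\tau=\bar B_\tau^{1/2}O_\tau\bar B^{-1/2}$. Then $W_\tau\to I$, $\ W_\tau\bar BW_\tau^T=\bar B_\tau$, and $W_\tau\bar g$ is a positive multiple of $\bar g$.

Put $P_{j+1}=W_\tau P_j$, and define $t_{j+1}$ by $t_{j+1}P_{j+1}g=\tau\bar g$. Thus $t_{j+1}\to0$ as $\tau\to0$. The corresponding copy starting at $z_j$ has initial gradient $\tau\bar g$ and initial matrix $\bar B_\tau$. We fix its additive constant by $\tilde h_{j+1}(z_j)=\tilde h_j(z_j)$.

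*Joining the functions.* Choose a closed ball $U_j$, with center $z_j$ and radius $r\le2^{-j}$, on which $f_j=\tilde h_j$ and which contains no earlier iterate. If $j>1$, take $U_j\subset U_{j-1}$.

Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0<\gamma<1$ put $\chi(x)=\psi(\gamma\ln(r/\|x-z_j\|))$, with $\chi(z_j)=1$. This function vanishes outside $U_j$ and equals one for $\|x-z_j\|\le re^{-1/\gamma}$. With $C_\psi$ depending only on $\psi$,

$$\|\nabla\chi(x)\|\le\frac{C_\psi\gamma}{\|x-z_j\|},\qquad\|\nabla^2\chi(x)\|\le\frac{C_\psi\gamma}{\|x-z_j\|^2}.$$

Define $f_{j+1}=f_j+\chi v$, where $v=\tilde h_{j+1}-\tilde h_j$. Take $\tau$ so small that the bound on $P_{j+1}-P_j$ holds and $\tau\|\bar g\|\le Lre^{-1/\gamma}$. We have $v(z_j)=0$, $\nabla v(z_j)=\tau\bar g$ and $\|\nabla^2v\|\le2L$. So on the annulus where $\chi$ varies, $\|\nabla v\|\le3L\|x-z_j\|$ and $|v|\le2L\|x-z_j\|^2$. Therefore, on $U_j$,

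$$\big\|\nabla^2f_{j+1}-\chi\nabla^2\tilde h_{j+1}-(1-\chi)\nabla^2\tilde h_j\big\|\le8C_\psi L\gamma\le\frac{\eta\mu}{4j},\tag{3.2}$$

provided that $\gamma$, which is chosen before $\tau$, is small enough. By (3.1) and (3.2), $f_{j+1}$ belongs to the required class.

After decreasing $\tau$, all iterates of the new copy lie in the interior of $\{\chi=1\}$, where $f_{j+1}=\tilde h_{j+1}$. In the earlier part of the run, no function value has changed, and the only changed gradient is the one at $z_j$. Hence (1.3) persists for small $\tau$. Under the hypothesis of (a), this gradient $\tau P_jg$ is orthogonal to the preceding step, which has the form $t_jP_j^{-T}s$ with $s^Tg=0$. This completes the induction.

*Passing to the limit.* The balls $U_j$ shrink to a point $x^*$. Near any other point, $f_j$ is eventually independent of $j$. The gradients are uniformly Lipschitz, so $f_j$ converges locally in $C^1$ to a function $f$ of the required class, and $\nabla f(x^*)=\lim\nabla f_j(z_j)=0$. The copies form the required run on $f$.

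Under the hypothesis of (b), inequality (3.2) shows that $\nabla^2f(x)\to P_\infty P_\infty^T$ as $x\to x^*$, where $P_\infty=\lim P_j$. Hence $f\in C^2$. □

Our episodes use rank-two changes that preserve the determinant. Relative to the old matrix, the new one then has two reciprocal nontrivial eigenvalues. The same structure appears for Andrei's matrix in [2, equation (2.9)].

**Lemma 3.3.** *Let $B\ne B'$ be positive definite, with $\det B=\det B'$ and $\operatorname{rank}(B'-B)\le2$. Let $S$ be the range of $B^{-1}-B'^{-1}$. Suppose that*

$$\|B's-s\|\le\epsilon\|s\|\quad\text{for all }s\in S,$$

*where $0\le\epsilon<1/2$. Then there is a BFGS episode with initial matrix $B$ and final matrix $B'$, on a quadratic whose Hessian $A$ satisfies $\|A-I\|\le2\epsilon$. It consists of two exact unit steps. Its steps lie in $S$ and its gradients lie in $BS$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $S$, let $E=B'-I$, and put $A=I+E\Pi+\Pi E(I-\Pi)$. This matrix is symmetric, satisfies $\|A-I\|\le2\epsilon$, and agrees with $B'$ on $S$.

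The remaining assertions are affinely invariant, so we may assume that $B=I$. Then $S$ is a plane, $B'$ is the identity on $S^\perp$, and its eigenvalues on $S$ are $\lambda$ and $1/\lambda$ for some $\lambda>1$. Choose a unit vector $s\in S$ with $s^TB's=1$, and start at the point where $g_0=-s$. The unit step is $s$. It leads to $g_1=B's-s\ne0$, and it is exact because $g_1^Ts=0$.

The updated matrix $B_1$ is the identity on $S^\perp$. It satisfies $B_1s=B's$ and $\det B_1=s^Ty_0/s^Ts=1$. A positive definite $2\times2$ matrix is determined by its first column and its determinant, so $B_1=B'$.

The second unit step $s_1=-B'^{-1}g_1$ lies in $S$, so $y_1=B's_1=-g_1$. It therefore reaches the minimizer and leaves the matrix unchanged. Finally, exact steps on a quadratic satisfy (1.3), since $\delta<1/2$. □

**Theorem 3.4.** *Let $n\ge5$ and $0<\mu<1<L$, and consider the BFGS method with $B_0=I$. There is a constant $c>0$ for which the following statements hold.*

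*(i) For some $f\in\mathcal F(\mu,L)$ and some $x_0$, the steplength $\alpha_k=1$ is exact and satisfies (1.3) at every iteration, and for infinitely many $k$,*

$$\|B_k\|\ge ck,\qquad\|H_k\|\ge ck,\qquad-g_k^Td_k\le\frac{\|g_k\|^2}{ck},\qquad\cos\theta_k\le\frac1{\sqrt{ck}}.$$

*(ii) For some $f\in\mathcal F(\mu,L)$ and some $x_0$, the run with exact steps satisfies (1.3), and for infinitely many $k$ all five numbers $\|B_k\|$, $\|H_k\|$, $p_k$, $q_k$ and $1/\cos\theta_k$ are at least $ck$.*

*In both cases $f$ is $C^\infty$ away from its minimizer. Given any positive sequence $\omega_k\to0$, both statements also hold with $f\in C^2(\mathbb R^n)$ if $ck$ is replaced by $\omega_kk$.*

*Proof.* Let $e_1,\dots,e_n$ be the coordinate vectors. For a positive definite $3\times3$ matrix $G$ and for $\Lambda\ge1$, put

$$\mathbf B(G)=\operatorname{diag}\big(G,\ 1/\det G,\ I_{n-4}\big),\qquad\Delta(\Lambda)=\mathbf B\big(\operatorname{diag}(1,\Lambda,1/\Lambda)\big).$$

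All these matrices have determinant one, and $\Delta(1)=I$.

*Step 1: growth.* Let $0<\varepsilon\le1/20$. We pass from $\Delta(\Lambda)$ to $\Delta(\Lambda+2\varepsilon^3)$ by six episodes, with bounds that do not depend on $\Lambda$. In $\mathbb R^2$, set $u_1=(1,\varepsilon)^T$, $u_2=(1,-\varepsilon)^T$, $u_3=(1,0)^T$, and

$$Y_0=\operatorname{diag}(1,\Lambda),\quad Y_1=Y_0+\varepsilon u_1u_1^T,\quad Y_2=Y_1+\varepsilon u_2u_2^T,\quad Y_3=Y_2-2\varepsilon u_3u_3^T.$$

Then $Y_3=\operatorname{diag}(1,\Lambda+2\varepsilon^3)$ and $0\preceq Y_i-Y_0\preceq2\varepsilon I$. Since $Y_i\succeq I$, we have $\|Y_i^{-1}u_3-u_3\|\le\|u_3-Y_iu_3\|\le2\varepsilon$ and $\|Y_i^{-1}-I\|\le1$. Hence, for $i=1,2,3$,

$$\|Y_i^{-1}u_i-u_i\|\le3\varepsilon,\qquad1\le\det Y_i/\Lambda\le(1+2\varepsilon)^2.\tag{3.3}$$

Start from $G=\operatorname{diag}(1,\Lambda,1/\Lambda)$. First replace the block of $G$ in coordinates $1,2$ successively by $Y_1,Y_2,Y_3$. Then replace the block of $G^{-1}$ in coordinates $1,3$, which at that moment equals $Y_0$, successively by $Y_1,Y_2,Y_3$. At the end, $\mathbf B(G)=\Delta(\Lambda+2\varepsilon^3)$.

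Each of the six changes $G\to G'$ has rank one. So $B=\mathbf B(G)$ and $B'=\mathbf B(G')$ differ by rank at most two, and $S\subset\operatorname{span}\{s,e_4\}$ for the following vector $s$:

- In the first three changes, $s=Y_i^{-1}u_i$ and $B's=u_i$, both placed in coordinates $1,2$.
- In the last three changes, $s=u_i$ and $B's=Y_i^{-1}u_i$, both placed in coordinates $1,3$.

By (3.3), $\|B's-s\|\le3\varepsilon\le5\varepsilon\|s\|$. The determinant of $G'$ is $\det Y_i/\Lambda$ in the first case and $\det Y_3/\det Y_i$ in the second, so $\|B'e_4-e_4\|\le5\varepsilon$. Because $B'$ is block diagonal, Lemma 3.3 applies with $\epsilon=5\varepsilon$. We obtain six episodes on quadratics with $\|A-I\|\le10\varepsilon$.

*Step 2: return to the identity.* Let $\Lambda>1$ and $B=\Delta(\Lambda)$, so that $\|B\|=\|B^{-1}\|=\Lambda$.

For (i), apply Lemma 3.3 with $B'=I$ and $\epsilon=0$. Here $A=I$ and $S=\operatorname{span}\{e_2,e_3\}$. The first step $s$ is an exact unit step, so $g=-Bs$ and $s^TBs=\|s\|^2$. On $S$ we have $B^2=(\Lambda+1/\Lambda)B-I$. Thus, at the first iteration of this episode,

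$$p=\Lambda+1/\Lambda-1\ge\Lambda/2,\qquad q=1.\tag{3.4}$$

For (ii), use exact steps on $\frac12\|x\|^2$, starting with $g=e_2+e_3/\Lambda$. Then $d=-e_2/\Lambda-e_3$, and

$$p=q=(\Lambda+1/\Lambda)/2\ge\Lambda/2.\tag{3.5}$$

After the first step $s_0$, the gradient is a nonzero vector of $\operatorname{span}\{e_2,e_3\}$ orthogonal to $s_0$. The updated matrix preserves this plane and fixes $s_0$, so the new gradient is one of its eigenvectors. The second exact step therefore reaches the minimizer. The final matrix fixes both steps and is the identity off the plane, so it equals $I$.

*Step 3: concatenation.* All the steps and gradients above are orthogonal to $e_5$. After each episode, insert the one-step episode on $\frac12\|x\|^2$ that starts at $e_5$. Its unit step is exact and does not change the matrix. The resulting sequence has the orthogonality property in Lemma 3.2(a).

Let the $j$th *cycle* consist of $m_j$ repetitions of Step 1 with $\varepsilon=\varepsilon_j$, followed by Step 2. It begins and ends with the matrix $I$ and contains $18m_j+3$ iterations. Suppose that $m_{j+1}\ge2m_j$. The index $k_j$ at which Step 2 of the $j$th cycle begins, and the value $\Lambda_j$ reached there, satisfy

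$$18m_j\le k_j\le42m_j,\qquad\Lambda_j=1+2\varepsilon_j^3m_j\ge\varepsilon_j^3k_j/21.$$

Choose $\eta$ and $\varepsilon\le1/20$ with $(1-\eta)(1-10\varepsilon)\ge\mu$ and $(1+\eta)(1+10\varepsilon)\le L$. Take $\varepsilon_j\le\varepsilon$ and apply Lemma 3.2. By (3.4), in case (i) the numbers $\|B_k\|$, $\|H_k\|$, $p_k$ and $p_kq_k$ are at least $\Lambda_j/8$ at $k=k_j$. By (3.5), in case (ii) the same holds for all five numbers in the statement.

The choice $\varepsilon_j=\varepsilon$ and $m_j=2^j$ proves (i) and (ii) with $c=\varepsilon^3/168$. For the last assertion, take $\varepsilon_j=\varepsilon/j$, and take $m_j$ so large that $\omega_k\le\varepsilon_j^3/168$ for all $k\ge m_j$. Lemma 3.2(b) then gives $f\in C^2$. □

The run in (i) is produced by an exact line search, and also by any line search that accepts the unit step whenever it satisfies (1.3). So the theorem of [2] does not extend to the BFGS method under either type of line search, however close to one $\kappa>1$ may be. Together with Corollary 2.5, Theorem 3.4 shows that for $n\ge5$ the worst-case condition number of $B_k$ has order $k^2$. The worst-case descent constant and cosine both have order $1/k$.

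The proportion $O(t)$ found after Corollary 2.5 is also of the right order. Indeed, take $\varepsilon_j=\varepsilon$ and $m_j=m$ for all $j$ in the construction for (ii). Then one iteration in every $18m+3$ has $\cos\theta_k\le2/(\varepsilon^3m)$.

## 4 On the Other Members of the Broyden Class

The bounds (2.7) hold for all $\phi\in[0,1]$, but (2.8) requires $\phi$ to be at most about $4/\kappa$. We now show that a restriction of this order is necessary.

**Theorem 4.1.** *There is a constant $c_0>0$, depending only on $\sigma$, with the following property. Let $0<\phi\le1$ and $c_0\phi\kappa>1$. Then there are a function $f\in\mathcal F(\mu,L)$ on $\mathbb R^2$, for some $\mu,L$ with $L/\mu=\kappa$, and a run of (1.1)–(1.3) with $B_0=I$ that converges to the minimizer, such that*

$$\|B_{2j}\|\ge p_{2j}\ge\tfrac12(c_0\phi\kappa)^j,\qquad j=0,1,\dots.$$

*Proof.* Let $\rho=\min\{\sigma,1/2\}$. Fix a smooth function $\chi$ on $\mathbb R^2$, equal to one for $\|\xi\|\le\rho/4$ and supported in $\|\xi\|<\rho/2$. Choose $0<\varepsilon<\rho/4$ such that the Hessian of $\chi(\xi)\,a^T\xi$ has norm at most $1/2$ whenever $\|a\|\le\varepsilon$. For such $a$, put

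$$F_a(\xi)=\tfrac12\|\xi\|^2+\varepsilon\,\chi(\xi+\rho e_1)\,e_2^T\xi-\chi(\xi)\,a^T\xi.$$

The two perturbations have disjoint supports, and both vanish near $-e_1$. Thus $\frac12I\preceq\nabla^2F_a\preceq\frac32I$. The minimizer of $F_a$ is $a$, and $F_a(a)\le0$.

Set $c_0=\varepsilon^2/6$ and $R=\sqrt{\kappa/6}$. The hypothesis gives $R>1$. The function $h(x)=F_a(\operatorname{diag}(1,R)\,x)$ satisfies $\frac12I\preceq\nabla^2h\preceq\frac32R^2I$. We build a two-step episode on $h$ from the matrix $B=\operatorname{diag}(\Lambda,b)$, where $\Lambda\ge b>0$.

Start at $-e_1$, where the gradient is $-e_1$ and $p=\Lambda$. The steplength $(1-\rho)\Lambda$ leads to $-\rho e_1$, where the gradient is $g_1=(-\rho,\varepsilon R)^T$. The function decreases from $1/2$ to $\rho^2/2$, and the directional derivative is multiplied by $\rho$. Hence (1.3) holds. With $\nu=\varepsilon R/(1-\rho)$ and $u=(1,\nu)^T$, formula (1.2) gives

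$$B_1=uu^T+\beta e_2e_2^T,\qquad\beta=b+\phi\nu^2\Lambda.$$

None of this depends on $a$.

The next unit step is $s_1=(\rho+\nu^2/\beta,\,-\nu/\beta)^T$, as one checks from $B_1s_1=\rho u-\nu e_2=-g_1$. It ends at the minimizer of $h$ if we choose $a=(\nu^2/\beta,\,-R\nu/\beta)^T$. Since $\nu^2/\beta\le1/(\phi\Lambda)$ and $R\le\nu/\varepsilon$,

$$\|a\|\le\frac{1+1/\varepsilon}{\phi\Lambda},\qquad-g_1^Ts_1=\rho^2+\frac{\nu^2}\beta\le\rho^2+\frac1{\phi\Lambda}.$$

This step decreases $h$ by at least $\rho^2/2$, and $\delta<1/2$. So there is a number $\Lambda_0$, independent of $b$, such that $\|a\|\le\varepsilon$ and (1.3) holds whenever $\Lambda\ge\Lambda_0$. Since $y_1=-g_1=B_1s_1$, the final matrix is $B_1$. It satisfies

$$\|B_1\|\ge\beta\ge\phi\varepsilon^2R^2\Lambda=c_0\phi\kappa\,\Lambda>\Lambda.$$

After an orthogonal change of coordinates that diagonalizes $B_1$, the construction can be repeated. Starting from $\Lambda_0I$, we obtain episodes numbered $j=0,1,\dots$, the $j$th of which begins with $p\ge\Lambda_0(c_0\phi\kappa)^j$.

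Lemma 3.2 with $\eta=1/3$ joins these episodes on a function in $\mathcal F(1/3,2R^2)$, and $6R^2=\kappa$. Dividing this function and all the matrices $B_k$ by $\Lambda_0$ preserves the iterates and (1.3). It makes $B_0=I$ and divides each $p_k$ by $\Lambda_0$, which gives the result. □

Theorem 4.1 shows that the exponential trace bound of [4] cannot in general be replaced by a polynomial one. It also complements the recent nonconvergence example for the DFP method [10], since it covers the parameters $0<\phi<1$, for which the convergence theory of [4] was developed.

By Corollary 2.5 and Theorem 4.1, the BFGS method is the only member of the restricted Broyden class whose condition numbers grow at most polynomially along every strong Wolfe run on every uniformly convex function with Lipschitz gradient. For fixed $\sigma$, the change from polynomial to exponential worst-case growth occurs when $\phi$ has order $1/\kappa$. We have not determined the exact threshold between $4\kappa/(\kappa+1)^2$ and $1/(c_0\kappa)$.
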